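\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Lab}{\mathcal{L}}
\newcommand{\Dom}{\mathcal{S}}
\newcommand{\Goal}{\mathcal{S}_{goal}}
\newcommand{\init}{s_{init}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bv}[1]{\|#1\|_{BV}}

\begin{document}

\title{A Short Convergence Proof for Minimum-violation Motion Planning
with Full Actuation and Exact Graph Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the theorem of Reyes Castro et al.\ that their
minimum-violation planner converges almost surely, in the bounded variation
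norm, to the optimal trajectory. The theorem cannot be proved at full
strength, because it is false as stated: it fails for a Dubins car on an
empty road. We give a short, self-contained proof of a corrected version
with the same connection radius and the same mode of convergence. It assumes
full actuation with strictly convex velocity sets, stutter-invariant rules
with a lower semicontinuous level of unsafety, a unique and robust optimum,
and an exact search of the current neighbor graph. The graph then contains
traces that converge to the optimum. Its lexicographically best trace
converges if the optimum breaks no rule, and may fail to converge otherwise.
A suitable problem-dependent sequence of weights restores convergence in
both cases. The sampling error is controlled by one use of Markov's
inequality.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A self-driving car that finds its lane blocked may have to break a traffic
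rule in order to finish its trip. Reyes Castro et al.~\cite{mvrrt} model
such situations by ranking the rules, charging a trajectory for the time
during which it breaks them, and using travel time to settle ties. Their
planner, MVRRT$^*$, connects random states that lie within Euclidean distance
$\gamma(\log n/n)^{1/d}$. Their main result~\cite[Thm.~16]{mvrrt} asserts
that its output converges almost surely to the optimal trajectory in the
bounded variation (BV) norm.

The proof in~\cite{mvrrt} is a sketch based on the analysis of
RRT$^*$~\cite{kf11}. Wongpiromsarn et al.~\cite{wong} also appeal
to~\cite{kf11}, to obtain convergence of the cost for invariance rules.
Solovey et al.~\cite{solovey} found a gap in the RRT$^*$ analysis and proved
convergence in probability for a larger radius. Two further difficulties are
known in related settings. Nonholonomic systems call for neighborhoods
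adapted to the dynamics~\cite{kf13,schmerling}, and sampled costs rarely tie,
so that a lexicographic comparison tends to ignore the lower
priorities~\cite{razzaq}.

Convergence proofs for roadmaps usually cover a reference path with
balls~\cite{kkl}. Those in~\cite{kf11,fmt,solovey} use two families of balls
and a separate estimate for each: all the large balls are occupied, which
gives a path, and most of the small ones are, which bounds its cost. One
family suffices when the radius is much larger than the gaps between
samples~\cite{jip,davis}, but this excludes the radius of~\cite{mvrrt}. The
closest argument to ours is that of Davis and Sethuraman~\cite{davis}, who
obtain uniform convergence of shortest paths at such larger radii. We follow
their scheme of rounding to nearby samples, compactness and lower
semicontinuity.

This work does not prove the theorem of~\cite{mvrrt} as stated. We show that
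nonholonomic dynamics, lexicographic ties and purely local rewiring each make
it false. We then prove a corrected statement, Thm.~\ref{thm:main}, for
stutter-invariant rules and exact graph search. It assumes full actuation
with strictly convex velocity sets, a robust and unique optimum, and lower
semicontinuous costs. The simplification lies in the probabilistic step. We
round each waypoint to its nearest sample and bound one exponential average
of the errors. This standard device controls the largest error and the mean
error together, and so replaces both families of balls. No result
of~\cite{mvrrt} or~\cite{kf11} is used.

Sec.~\ref{sec:prelims} fixes notation, Sec.~\ref{sec:problem} states the
problem and the assumptions, and Sec.~\ref{sec:algorithm} specifies the
planner. The theorem is proved in Sec.~\ref{sec:analysis}, and the
counterexamples follow in Sec.~\ref{sec:examples}.

\section{Preliminaries}
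\label{sec:prelims}

\subsection{Dynamical Systems and Trajectories}

Let $\Dom\subset\Real^d$ and $U\subset\Real^{d'}$ be compact, let $f$ be
Lipschitz, and put $F(s)=f(s,U)$ and $v=\max|f|$. A \emph{path} is a
measurable map $z:[0,T]\to\Dom$. A \emph{trajectory} is a path that solves
$\dot x=f(x,u)$ for a measurable control $u$ with values in $U$. The least
time needed to go from $a$ to $b$ is denoted by $\tau(a,b)$.

Paths are compared on $[0,1]$ through $\bar z(t)=z(tT)$. We write $z_n\to z$
if the durations converge and $\bar z_n\to\bar z$ uniformly. With
$\mathrm{TV}$ denoting total variation, the BV distance is, as
in~\cite{kf11},
\[
\bv{x-y}=\int_0^1|\bar x-\bar y|\,dt+\mathrm{TV}(\bar x-\bar y).
\]

We use two classical facts due to Filippov~\cite{filippov}. An absolutely
continuous curve in $\Dom$ with $\dot x\in F(x)$ almost everywhere is a
trajectory. If every $F(s)$ is convex, then any sequence of trajectories with
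bounded durations has a subsequence that converges to a trajectory.

\subsection{Level of Unsafety}

Let $\Pi$ be a finite set of propositions and $\Lab:\Dom\to2^\Pi$ a Borel
labeling. A \emph{rule} $\A$ is a set of accepted words over $2^\Pi$,
including the empty word, with a positive integer priority $\varpi(\A)$.
Rules are assumed to be \emph{stutter-invariant}: merging equal consecutive
letters does not affect acceptance.

\begin{definition}[Level of Unsafety]
A path $z$ \emph{spells} $\ell_0\ldots\ell_m$ on $E\subset[0,T]$ if $E$ is a
union of nonempty measurable sets $E_0,\ldots,E_m$, each lying before the
next, with $\Lab(z(t))=\ell_i$ on $E_i$. The level of unsafety
$\lambda(z,\A)$ is the infimum of $\varpi(\A)\,(T-|E|)$ over all $E$ on which
$z$ spells an accepted word.
\end{definition}

A \emph{block} is a maximal interval on which $\Lab\circ z$ is constant. If
there are finitely many blocks, stutter invariance lets $E$ include every
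block that it meets. Then $\lambda$ is the least weighted duration of the
blocks that must be erased, as in~\cite{mvrrt}.

For finite sets of rules $\Psi_1,\ldots,\Psi_k$, in decreasing order of
importance, define $J(z)\in\Real^{k+1}$ by
\[
J_i(z)=\sum_{\A\in\Psi_i}\lambda(z,\A)\quad(i\le k),\qquad J_{k+1}(z)=T.
\]
Inequalities and limits between vectors are componentwise.

\section{Problem Formulation}
\label{sec:problem}

Fix a compact goal $\Goal\subset\Dom$ and a state $\init\notin\Goal$ in the
interior of $\Dom$. A path is \emph{feasible} if it starts at $\init$ and
ends in $\Goal$.

\begin{problem}
\label{prob:main}
Find a feasible trajectory $x^*$ that minimizes $J$ in the lexicographic
order.
\end{problem}

Write $J^*=J(x^*)$, and let $j$ be the first index with $J_j^*>0$. Thus
$j=k+1$ means that $x^*$ has zero level of unsafety, in which case we say
that it \emph{breaks no rule}.

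\begin{definition}[Clear Trajectory]
A feasible trajectory $y:[0,T]\to\Dom$ is \emph{clear} if (i) it stays in the
interior of $\Dom$ and ends in the interior of $\Goal$, (ii) $\Lab$ is
constant near $y(t)$ for all but finitely many $t$, and (iii) every block has
positive length. It obeys a rule \emph{with margin} if, for some $\delta>0$,
the rule accepts $\Lab(s_0)\ldots\Lab(s_M)$ whenever $M>1/\delta$ and
$|s_i-y(iT/M)|<\delta$ for all $i$.
\end{definition}

The following assumptions are not stated in~\cite{mvrrt}.

\smallskip
\noindent\textbf{(A1) Full actuation.} There is a $\kappa$ with
$\tau(a,b)\le\kappa|a-b|$ for all $a,b\in\Dom$. Each $F(s)$ is strictly
convex, i.e., convex with no segment in its boundary.

\smallskip
\noindent\textbf{(A2) Robustness.} For each $\varepsilon>0$ there is a clear
trajectory $y$ with $J(y)\le J^*+\varepsilon$ that obeys the rules in
$\Psi_1,\ldots,\Psi_{j-1}$ with margin.

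\smallskip
\noindent\textbf{(A3) Uniqueness and semicontinuity.} Prob.~\ref{prob:main}
has exactly one solution, and $J(x)\le\liminf J(z_n)$ whenever paths $z_n$
converge to a trajectory $x$.

\smallskip
For example, (A1) holds for $\dot x=u$, $|u|\le1$, on a convex domain.
Assumption (A2) plays the role of the clearance condition in~\cite{kf11}; the
optimum itself need not be clear. For a rule ``always stay in $C$'' with $C$
closed, $\lambda$ is the weighted time spent outside $C$, as one sees by
approximating $\Lab\circ z$ in measure by step functions. This is lower
semicontinuous by Fatou's lemma, and a trajectory in the interior of $C$
obeys the rule with margin. For other rules, such as those on lane changes,
semicontinuity is a real restriction.

\section{Algorithm}
\label{sec:algorithm}

Let $X_1,X_2,\ldots$ be independent uniform samples from $\Dom$, and set
\[
\rho_n=\gamma(\log n/n)^{1/d},\qquad p=\zeta_d/\mu(\Dom),
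\]
where $\mu$ is Lebesgue measure and $\zeta_d$ is the measure of the unit
ball. The radius $\rho_n$ decreases for $n\ge3$.

\begin{definition}[Kripke Structure $\K_n$]
The states of $\K_n$ are $\init,X_1,\ldots,X_n$. A pair $(a,b)$ is a
transition if $|a-b|\le\rho_n$ and $\tau(a,b)<\infty$. It is realized by a
time-optimal trajectory, chosen measurably. A \emph{trace}
$r=s_0,\ldots,s_M$ starts at $\init$ and follows transitions, whose
concatenation is its trajectory $x_r$. Its step path $z_r$ waits at each
$s_i$ for the time $\Delta_i=\tau(s_i,s_{i+1})$ and ends at $s_M$. We put
$J(r)=J(z_r)$ and call $r$ feasible if $s_M\in\Goal$.
\end{definition}

As in~\cite{mvrrt}, a rule $\A$ therefore charges a trace the least value of
$\varpi(\A)\sum_{i\in I}\Delta_i$ over the index sets $I$ whose erasure leaves
an accepted word, where $\Delta_M=0$.

A feasible trace is \emph{optimal} if it minimizes $J$ lexicographically. It
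is \emph{$\alpha$-optimal}, for a vector $\alpha$ of positive weights, if it
minimizes $\alpha\cdot J$. Both exist once some trace is feasible, since each
$J_i$ takes finitely many values below any bound. For rules given by finite
automata, both are found by a shortest-path search in the product of $\K_n$
with the automata, where $\A$ may skip the $i$th letter at the price
$\varpi(\A)\Delta_i$.

This model relates to~\cite{mvrrt} as follows. Every sample is a state, as in
the analysis there. The transitions are the pairs within the current radius,
over which the \texttt{Update} procedure minimizes; longer transitions from
earlier iterations are not used. Like the \texttt{Steer} procedure, we do not
test how often the label changes along a transition. Finally, the search is
exact. The output in~\cite{mvrrt} is described as an optimal trace, but its
pseudocode makes only one local update pass per sample. Case~3 in
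Sec.~\ref{sec:examples} shows that this is not enough.

\section{Analysis}
\label{sec:analysis}

\begin{theorem}
\label{thm:main}
Suppose that the rules are stutter-invariant, that (A1)--(A3) hold, and that
\begin{equation}
\label{eq:gamma}
\gamma>2\,(3/d)^{1/d}\,(\mu(\Dom)/\zeta_d)^{1/d}.
\end{equation}
\begin{enumerate}
\item[(i)] With probability one, $\K_n$ has a feasible trace $r_n$ for all
large $n$ such that $J(r_n)\to J^*$ and
\begin{equation}
\label{eq:bv}
\lim_{n\to\infty}\bv{x_{r_n}-x^*}=0.
\end{equation}
\item[(ii)] With probability one, every sequence of optimal traces $r_n$ has
$J_i(r_n)=0$ for $i<j$ and large $n$, and $\limsup J_j(r_n)\le J_j^*$. If
$x^*$ breaks no rule, it also satisfies $J(r_n)\to J^*$ and~\eqref{eq:bv}.
\item[(iii)] There are deterministic weights $\alpha_n$, depending on the
problem, such that with probability one every sequence of $\alpha_n$-optimal
traces satisfies~\eqref{eq:bv}.
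\end{enumerate}
\end{theorem}

The condition in~\cite{mvrrt} has $2+1/d$ in place of $3/d$, so it
implies~\eqref{eq:gamma}. We prove three lemmas under the hypotheses of the
theorem. Only the first involves the samples' distribution.

\begin{lemma}
\label{lem:round}
Let $y:[0,T]\to\Dom$ be clear. With probability one, $\K_n$ has a trace
$r_n=s_0,\ldots,s_M$ for all large $n$ such that $M\to\infty$ and the errors
$e_i=|s_i-y(iT/M)|$ satisfy $\sum_ie_i\to0$.
\end{lemma}

\begin{proof}
By~\eqref{eq:gamma} there is a $\beta\in(0,1/2)$ with $p(\beta\gamma)^d>3/d$.
Choose $\delta>0$ so that the $\delta$-neighborhood of $y$ lies in $\Dom$.
Let $N$ be the power of two with $N\le n<2N$, and put
\[
\rho=\rho_{2N},\qquad M=\left\lceil\frac{vT}{(1-2\beta)\rho}\right\rceil .
\]
Consecutive waypoints $y(iT/M)$ are at most $(1-2\beta)\rho$ apart, and
$M\le N^{1/d}$ for large $N$. Let $s_0=\init$, and for $i\ge1$ let $s_i$ be
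the point of $X_1,\ldots,X_N$ nearest to $y(iT/M)$.

Put $Z_i=Np\min(e_i,\delta)^d$. A ball of radius $t\le\delta$ about a
waypoint is empty with probability $(1-pt^d)^N\le\exp(-Npt^d)$. Hence
$\PP(Z_i>a)\le\exp(-a)$ for all $a\ge0$, and $\EE\exp(2Z_i/3)\le3$. By
Markov's inequality,
\begin{equation}
\label{eq:key}
\frac1M\sum_{i=1}^M\exp(2Z_i/3)\le(\log N)^2
\end{equation}
fails with probability at most $3/(\log N)^2$. This is summable over powers
of two. By the Borel--Cantelli lemma, \eqref{eq:key} holds almost surely for
all large $N$.

Keeping only the largest term of~\eqref{eq:key} gives, for large $N$,
\[
\max_iZ_i\le\frac{3}{2d}\log N+3\log\log N<Np(\beta\rho)^d,
\]
because $Np(\beta\rho)^d\ge\frac12p(\beta\gamma)^d\log N$. Once
$\beta\rho<\delta$, it follows that every $e_i<\beta\rho$. Therefore
$|s_i-s_{i+1}|\le\rho\le\rho_n$, and by (A1) the $s_i$ form a trace of
$\K_n$.

Now $Z_i=Npe_i^d$, and $t\mapsto\exp(\frac23Npt^d)$ is convex for $t\ge0$.
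Jensen's inequality in~\eqref{eq:key} shows that the mean error $\bar e$
satisfies $Np\,\bar e^{\,d}\le3\log\log N$. Thus $\bar e=o(\rho)$. Since
$M=O(1/\rho)$, we obtain $\sum_ie_i=M\bar e\to0$.
\end{proof}

\begin{lemma}
\label{lem:cost}
The traces of Lem.~\ref{lem:round} satisfy $\limsup J(r_n)\le J(y)$. For
large $n$ they are feasible, and they are charged nothing by the rules that
$y$ obeys with margin.
\end{lemma}

\begin{proof}
The second sentence follows from $\max_ie_i\to0$. Going from $s_i$ to
$s_{i+1}$ by way of their waypoints shows that
$\Delta_i\le T/M+\kappa(e_i+e_{i+1})$. So, uniformly over index sets $I$,
\begin{equation}
\label{eq:time}
\sum_{i\in I}\Delta_i\le|I|\,T/M+o(1).
\end{equation}
In particular the total duration is at most $T+o(1)$.

Call $i$ \emph{good} if $\Lab(s_i)=\Lab(y(iT/M))$. On a compact set of times
that avoids the finitely many exceptional ones, $\Lab$ is constant on balls
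of a fixed radius about $y(t)$. Hence all but $o(M)$ indices are good, and
for large $n$ each block of $y$ contains a time $iT/M$ with $i$ good.

Given a rule $\A$, choose blocks of $y$ whose erasure attains
$\lambda(y,\A)$. Erase $s_i$ if $iT/M$ lies in one of these blocks or if $i$
is not good. Up to repeated letters, the remaining word is that of the
remaining blocks, so it is accepted. By~\eqref{eq:time} the charge is at most
$\lambda(y,\A)+o(1)$.
\end{proof}

The next lemma is an instance of Visintin's principle that weak convergence
to extreme points is strong~\cite{visintin}. We prove it directly.

\begin{lemma}
\label{lem:bv}
If trajectories $x_n\to x^*$, then $\bv{x_n-x^*}\to0$.
\end{lemma}

\begin{proof}
First, $\dot x^*$ lies on the boundary of $F(x^*)$ almost everywhere.
Otherwise, for some $\varepsilon>0$, we have
$(1+\varepsilon)\dot x^*\in F(x^*)$ on a set of positive measure. Following
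the same curve faster on that set lowers the duration and lengthens no erased
set of times. This contradicts optimality.

Let $T^*$ be the duration of $x^*$, and let $u_n$ be the control of $x_n$
rescaled to $[0,1]$. Put $w=(\bar x^*)'/T^*$ and $w_n=f(\bar x^*,u_n)$. Since
$f$ is Lipschitz, $\bar x_n'-T^*w_n\to0$ in $L^\infty$. The derivatives
$\bar x_n'$ are bounded and $\bar x_n\to\bar x^*$ uniformly, so $w_n\to w$
weakly in $L^2$.

Let $\nu(t)$ be a unit outward normal to $F(\bar x^*(t))$ at $w(t)$; the
lexicographically smallest one is measurable in $t$. The functions
$\nu\cdot(w-w_n)$ are nonnegative and their integrals tend to zero. Every
subsequence thus has a further one along which they tend to zero almost
everywhere. By strict convexity, $w(t)$ is the only maximizer of
$a\mapsto\nu(t)\cdot a$ on the compact set $F(\bar x^*(t))$. So $w_n\to w$
almost everywhere along that subsequence. Bounded convergence gives
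$\mathrm{TV}(\bar x_n-\bar x^*)=\int_0^1|\bar x_n'-(\bar x^*)'|\,dt\to0$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
We begin with an observation about any feasible traces $r_n$ of $\K_n$ with
bounded durations. By Filippov's theorem, every subsequence of $x_{r_n}$ has
a further one that converges to a feasible trajectory $x$. Transitions last
at most $\kappa\rho_n$, so $|z_{r_n}-x_{r_n}|\le v\kappa\rho_n$ and the step
paths have the same limit. By (A3), along that subsequence,
\begin{equation}
\label{eq:limit}
J(x)\le\liminf J(r_n).
\end{equation}

(i) Apply Lem.~\ref{lem:round} and Lem.~\ref{lem:cost} to the trajectories
given by (A2) for $\varepsilon=1,\frac12,\frac13,\ldots$. With probability
one, a diagonal choice yields feasible traces with
\begin{equation}
\label{eq:upper}
\limsup J(r_n)\le J^*
\end{equation}
and with $J_i(r_n)=0$ for $i<j$. By~\eqref{eq:limit}, every limit point $x$
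of $x_{r_n}$ has $J(x)\le J^*$, so $x=x^*$ by uniqueness. Hence
$x_{r_n}\to x^*$. Now~\eqref{eq:limit} gives $J(r_n)\to J^*$, and
Lem.~\ref{lem:bv} gives~\eqref{eq:bv}.

(ii) An optimal trace is lexicographically no worse than the trace
from (i). Its first $j-1$ components therefore vanish, and its $j$th is no
larger. If $j=k+1$, the optimal traces satisfy~\eqref{eq:upper}, from which
the convergence in (i) was deduced.

(iii) Fix $\varepsilon>0$. By Lem.~\ref{lem:bv}, $x^*$ has an open
neighborhood $O$ among the feasible trajectories on which
$\bv{x-x^*}<\varepsilon$. Set $\alpha^{k+1}=1$, where superscripts index the
components of $\alpha$. Let $C_i$ consist of the feasible trajectories $x$
with
\[
J_l(x)\le J_l^*\ \ (l<i),\qquad
\sum_{l\ge i}\alpha^l\,(J_l(x)-J_l^*)\le0.
\]
For positive weights, $C_i$ is closed by (A3) and has bounded durations, so
it is compact. Also $C_{k+1}=\{x^*\}\subset O$.

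Suppose that $\alpha^{i+1},\ldots,\alpha^{k+1}$ have been chosen with
$C_{i+1}\subset O$. Optimality of $x^*$ forces $J_i\ge J_i^*$ on $C_i$. So
the sets $C_i$ shrink as $\alpha^i$ grows, and their intersection lies in
$C_{i+1}$. By compactness, $C_i\subset O$ for a large enough $\alpha^i$. We
arrive at a vector $\alpha$ with $C_1\subset O$.

By (i), $\alpha$-optimal traces almost surely satisfy
$\limsup\alpha\cdot J(r_n)\le\alpha\cdot J^*$. Their durations are bounded,
and by~\eqref{eq:limit} all limit points of their trajectories lie in $C_1$.
Hence these trajectories lie in $O$ for all large $n$.

Finally, let $\alpha(m)$ be the weights for $\varepsilon=1/m$. Choose
$n_1<n_2<\cdots$ so that, with probability at least $1-2^{-m}$, every
$\alpha(m)$-optimal trace with $n\ge n_m$ is within BV distance $1/m$ of
$x^*$. Put $\alpha_n=\alpha(m)$ for $n_m\le n<n_{m+1}$. The Borel--Cantelli
lemma gives~\eqref{eq:bv}.
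\end{proof}

\section{Examples}
\label{sec:examples}

This section gives three separate reasons why~\cite[Thm.~16]{mvrrt} needs
correction. Each applies for every $\gamma>0$.

\subsection*{Case 1: The Dubins car}

Consider $(\dot\xi,\dot\eta,\dot\theta)=(\cos\theta,\sin\theta,u)$ with
$|u|\le1$, the vehicle used in~\cite{mvrrt}. Let $\Dom=[-2,2]^3$, $\init=0$
and $\Goal=\Dom\cap\{\xi\ge1\}$. Take a constant labeling and one rule that
accepts every word. The unique optimum is $x^*(t)=(t,0,0)$, $0\le t\le1$.
\emph{With probability one, no sequence of traces converges to $x^*$ in BV,
even if all earlier transitions are kept.}

Let $B_m=\{|\xi|\le\rho_m,\ |\eta|\le2\rho_m^2,\ |\theta|\le\rho_m\}$. Then
\[
\PP(X_m\in B_m)=O(\rho_m^4)=O\big((\log m/m)^{4/3}\big),
\]
which is summable. Almost surely, only finitely many $m$ have $X_m\in B_m$,
and no sample lies on the segment traced by $x^*$.

Suppose that $\bv{x_{r_n}-x^*}\to0$. The duration of a trajectory is the
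length of its planar projection, so it is eventually below $3/2$. For
$t\le3/2$ we have
\[
|\theta(t)|\le t,\qquad \xi(t)\ge\sin t\ge t/2,\qquad |\eta(t)|\le t^2/2.
\]
Let $X_m$ be the first sample on $r_n$. If $m\ge3$, then $|X_m|\le\rho_m$, so
$X_m$ is reached by time $2\rho_m$ and lies in $B_m$. For large $n$,
therefore, $x_{r_n}$ passes through a fixed finite set disjoint from the
optimal segment. This is impossible, since BV convergence from a common
initial state implies uniform convergence.

\subsection*{Case 2: A tie in the first priority}

Let $\dot x=u$, $|u|\le1$, on $\Dom=[-2,2]^2$, with first coordinate $\xi$.
Take $\init=0$ and $\Goal=\Dom\cap\{|\xi|\ge1\}$. Let $\Psi_1$ contain the
rule ``always $|\xi|\ge1$'' and $\Psi_2$ the rule ``always $\xi\ge-1/2$'',
both with priority one. The vehicle must leave a strip, preferably on the
right. The unique optimum goes straight to the right, with $J^*=(1,0,1)$.
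Assumptions (A1) and (A3) hold, and extending $x^*$ slightly gives (A2).
\emph{The optimal traces converge to $x^*$ with probability at most $1/2$.}

An optimal trace moves no further once it reaches a goal state, so $J_1$ is
its length. Two traces of this kind that end on opposite sides almost surely
have different lengths: given the other samples, equality confines the
endpoint of one of them to a circle. The events that an optimal trace of
$\K_n$ ends on the left and that one ends on the right are thus almost surely
disjoint. By mirror symmetry, each has probability at most $1/2$. Convergence
requires the second event for all large $n$, so Fatou's lemma proves the
claim. The condition that $x^*$ breaks no rule therefore cannot simply be
dropped from Thm.~\ref{thm:main}(ii).

\subsection*{Case 3: One local pass per sample}

Take any instance, and run the pseudocode of~\cite{mvrrt} with radius
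$\rho_n$ at iteration $n$. Call a state \emph{attached} once it has a finite
cost from the root. \emph{With positive probability, no goal state is ever
attached.}

Iteration $n$ can attach only states within $\rho_n$ of $X_n$, and each needs
an attached parent within $\rho_n$. If it attaches anything, $X_n$ is
therefore within $2\rho_n$ of a state attached earlier. For $N\ge3$, call a
subsequence of $X_{N+1},\ldots,X_{2N}$ a \emph{chain} if its steps have length
at most $3\rho_N$. Tracing attachments backwards shows that, if no chain has
$m$ terms, every state attached by iteration $2N$ is within $3m\rho_N$ of one
attached by iteration $N$.

Put $b=p(3\gamma)^d$ and $m_N=\lceil\max(2,e^2b)\log N\rceil$. For large $N$,
the expected number of chains with $m=m_N$ terms is at most
\[
\binom Nm\Big(\frac{b\log N}{N}\Big)^{m-1}
\le N\Big(\frac{eb\log N}{m}\Big)^m\le\frac1N .
\]
Let $D$ be the distance from $\init$ to $\Goal$. Choose $N_0$ so large that,
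summing over $N=N_0,2N_0,4N_0,\ldots$, we have $\sum1/N<1$ and
$\sum3m_N\rho_N<D/2$. With positive probability, none of these periods has a
chain with $m_N$ terms. Independently, and with positive probability, the
first $N_0$ samples lie within $D/2$ of $\init$. When both events occur, every
attached state is at distance less than $D$ from $\init$.

This is the effect of sample order noted in~\cite{solovey}. The argument does
not cover RRT$^*$ itself, which also extends its tree toward distant samples.

\section{Conclusions}

The convergence theorem of~\cite{mvrrt} is false in its stated generality.
For stutter-invariant rules under (A1)--(A3), a single exponential average
and a compactness argument show that the sampled structure, at the original
radius, almost surely contains traces converging in BV to the optimum. Exact
lexicographic search finds such traces when the optimum breaks no rule, and
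exact search with suitable weights finds them whether or not it does. Our
weights are not explicit, and they vary with $n$; no fixed weights represent
the lexicographic order~\cite{razzaq}. Nonholonomic vehicles are not covered.

\end{document}
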